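\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\title{Maximum VC classes on small grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\maketitle

\begin{abstract}
Johnson proved that an analytic Dudley class of VC dimension $n$ on $\R^k$ is maximum on some set of $N$ points, for every $N>n$. His principal example is the class of sets of positivity for multivariate polynomials. We strengthen the theorem by bounding the size of a grid in which the $N$ points can be found. Arguments based on choosing generic points call for a grid of side about $N^n$.

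We show that side $O(N^e)$, with $e=O_k(n^{1-1/k})$, is enough for every analytic Dudley class. For the polynomials of degree at most $d$ we obtain side $O(N^{2-1/k})$, so that the exponent does not grow with the degree or the VC dimension at all. When $d=2$, and for a positive proportion of all degrees in each dimension $k\geq3$, we obtain side $O(N)$, which is best possible. The main tool is a construction modulo the square of a prime.
\end{abstract}

\section{Introduction}

A set system is maximum if it has as many members as Sauer's lemma allows on every finite set. Most geometric examples come from a lemma of Floyd \cite{Fl} on the sets of positivity for linearly parameterized functions, known as Dudley classes. Johnson \cite{Jo} showed that, when the functions are analytic, Floyd's conditions hold on generic finite sets of every size. His theorem has since been used to prove lower bounds in property testing \cite{BFH}, and there is an analogue for families of zero sets \cite{GKNS}.

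The theorem does not say how much precision is needed to write such a set down. For a polynomial class of VC dimension $n$, applying the Schwartz--Zippel lemma to the determinants in Johnson's proof gives $N$ suitable points in an integer grid of side $O(N^{n+1})$. Choosing the points one at a time gives $O(N^n)$.

Much better bounds are known for a few classes, where the question is a version of the no-three-in-line problem. A construction of Erd\H{o}s (see \cite{Ro}) gives side $O(N)$ for halfplanes, and it extends to halfspaces. Linear bounds were found for circles by Thiele \cite{Th}, for spheres by Dong and Xu \cite{DX}, and for quadrics with a prescribed quadratic part by Szab\'o \cite{Sz}; see also \cite{GGK}. These are the earlier results closest to ours. For polynomials of arbitrary degree in two or more variables, we know of no earlier bound whose exponent stays bounded as the degree grows. (Work on random Boolean points, such as \cite{Lu}, concerns a different regime, in which the number of variables tends to infinity.)

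We prove two quantitative forms of Johnson's theorem. Theorem \ref{T:analytic} applies to every analytic Dudley class in $k$ variables. It shows that the class is maximum on a whole arc, and it lowers the exponent from $n$ to $O_k(n^{1-1/k})$. Theorem \ref{T:main}, our main result, concerns the polynomials of degree at most $d$, for which that exponent is the best obtainable from a polynomial arc. It gives side $O(N^{3/2})$ in the plane and $O(N^{2-1/k})$ in general, whatever the degree. In many cases it gives the optimal order $O(N)$.

The next section fixes notation and states the results we quote. The section after it contains the proofs.

\section{Basic definitions}

For a family $\cC$ of subsets of $X$ and $X_0\subseteq X$, write $\cC\vert_{X_0}=\{C\cap X_0:C\in\cC\}$. The set $X_0$ is \textit{shattered} if $\cC\vert_{X_0}$ contains all of its subsets, and the \textit{VC dimension} of $\cC$ is the supremum of the sizes of shattered sets. If this dimension is $n$, then Sauer's lemma \cite{Sa} bounds $|\cC\vert_A|$ by $\sum_{i\leq n}\binom{|A|}{i}$ for finite $A$. We say that $\cC$ is \textit{maximum of VC dimension $n$ on $X_0$} if $|X_0|\geq n$ and $|\cC\vert_A|$ equals this sum for every finite $A\subseteq X_0$. In that case all $n$-element subsets of $X_0$ are shattered.

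Let $n\geq1$ and let $f_0,\ldots,f_n:X\to\R$ be linearly independent. Throughout we put
\[
\cF=\operatorname{span}\langle f_1,\ldots,f_n\rangle,\qquad \cG=\operatorname{span}\langle f_0,\ldots,f_n\rangle .
\]
The \textit{Dudley class} $Pos(f_0-\cF)$ consists of the sets $\{x:f_0(x)-f(x)>0\}$ for $f\in\cF$. By a theorem of Dudley \cite{WD}, the VC dimension of its restriction to $A\subseteq X$ is the dimension of $\cF$ restricted to $A$.

A set $S$ is in \textit{general position} for an $\ell$-dimensional space of functions if no nonzero member of the space has $\ell$ zeros in $S$. Equivalently, the determinant formed by evaluating a basis at any $\ell$ distinct points of $S$ is nonzero. We use Floyd's lemma (\cite{Fl}, Theorem 8.2) in the following form.

\begin{lemma}\label{L:floyd}
If $|X_0|\geq n$ and $X_0$ is in general position for both $\cF$ and $\cG$, then $Pos(f_0-\cF)$ is maximum of VC dimension $n$ on $X_0$.
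\end{lemma}

When $X$ is a topological space, $\cG$ is called \textit{admissible} if its members are continuous and the zero set of each nonzero member has empty interior. Spaces of analytic functions on a connected open subset of $\R^k$ are admissible. Johnson's theorem states that if $\cG$ is admissible, $X$ is infinite and all finite powers of $X$ are Baire, then for every $N>n$ the Dudley class is maximum of VC dimension $n$ on some $N$-element set.

\medskip
\noindent\textbf{Example:} Let $\Pi_d$ be the space of real polynomials of degree at most $d$ in $k$ variables. Take $f_0=1$ and let $f_1,\ldots,f_n$ be the other monomials in $\Pi_d$, so that
\[
n=\binom{k+d}{d}-1 .
\]
We denote the resulting Dudley class by $\cC_{k,d}$. It consists of the sets of positivity for members of $\Pi_d$ which contain the origin. Suppose that $S\subseteq\{1,\ldots,m\}^k$ is in general position for $\Pi_d$ and has $N+1>n$ points. Translate one of them to the origin and let $X_0$ consist of the others. Every member of $\cF$ vanishes at the origin, so $X_0$ is in general position for $\cF$ as well as for $\cG=\Pi_d$. Thus $\cC_{k,d}$ is maximum on a set of $N$ points in $\{-m,\ldots,m\}^k$. \qed
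\medskip

We will also need the maximal rank theorem for curves of genus 0 and 1. It is due to Hirschowitz \cite{Hi} for rational curves in $\mathbb{P}^3$, and to Ballico and Ellia \cite{BE} in the form below.

\begin{theorem}\label{T:maxrank}
Let $k\geq3$, $g\in\{0,1\}$ and $e\geq k+g$. There is a smooth irreducible complex curve $E\subseteq\mathbb{P}^k$ of genus $g$ and degree $e$ with the following property. For each $j\geq1$, the restriction map from the forms of degree $j$ to the $(je+1-g)$-dimensional space $H^0(E,\mathcal{O}_E(j))$ is either injective or surjective.
\end{theorem}

We write $\R[t]_{\leq j}$ for the polynomials of degree at most $j$ in one variable. Constants implied by $O(\cdot)$ may depend on the class under discussion, but never on $N$, $m$ or a prime $p$.

\section{Results}

By Lemma \ref{L:floyd}, our task is to place many grid points so that certain determinants are all nonzero. For a general analytic class we will put the points on a short arc of a polynomial curve, and the issue is to keep the degree of the curve low.

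For $\cC_{k,d}$ no curve of bounded degree will do. Following Erd\H{o}s, we will instead put the points on a curve modulo a prime $p$, where the degree of the curve has no effect on the size of the grid. This works directly if the determinants become Vandermonde determinants modulo $p$. In general they do not, and we will use a curve on which they all vanish modulo $p$. We then prescribe the points modulo $p^2$ in such a way that the first nonzero $p$-adic digit of each determinant is, up to a unit, a Vandermonde determinant.

\subsection{Analytic classes}

We begin with an elementary observation. If the size of the grid is of no concern, the points can be taken from any dense set, and the Baire hypothesis is not needed.

\begin{proposition}\label{P:dense}
If $\cG$ is admissible and $D\subseteq X$ is dense, then $Pos(f_0-\cF)$ is maximum of VC dimension $n$ on an infinite subset of $D$.
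\end{proposition}
\begin{proof}
We choose points in turn, so that any $n$ or fewer give independent evaluations on $\cF$, and any $n+1$ or fewer give independent evaluations on $\cG$. For each set of fewer than $n$ points already chosen, select a nonzero member of $\cF$ vanishing on it. For each set of at most $n$ such points, select a nonzero member of $\cG$ vanishing on it. The zero sets of these finitely many functions are closed and nowhere dense. Some point of $D$ lies in none of them, and it can be taken as the next point. Now apply Lemma \ref{L:floyd}.
\end{proof}

Now suppose that $f_0,\ldots,f_n$ are analytic on $U=(0,1)^k$. For $a\in U$, consider the members of $\cG$ which vanish to order at least $j$ at $a$, and let $H_j(a)$ be the space of their Taylor terms of degree $j$. These spaces of homogeneous polynomials are familiar from interpolation theory \cite{BR}. We bound their dimensions by the usual argument with generalized Wronskians.

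\begin{lemma}\label{L:layers}
There is a rational point $a\in U$ such that $\dim H_j(a)\leq (k^2(n+1))^{1-1/k}$ for all $j$.
\end{lemma}
\begin{proof}
Let $\nu=(f_0,\ldots,f_n)$ and order the multi-indices first by total degree and then lexicographically. Work over the fraction field of the ring of analytic functions on $U$. Let $\Lambda$ be the set of $\alpha$ for which $\partial^\alpha\nu$ is not in the span of the earlier derivatives. Differentiating a linear relation shows that if $\alpha\notin\Lambda$, then no multi-index obtained by increasing an entry of $\alpha$ is in $\Lambda$. So $\Lambda$ is closed under decreasing entries. Since the $f_i$ are analytic and independent, the derivatives of $\nu$ at any point span $\R^{n+1}$. Therefore $|\Lambda|=n+1$.

Choose a rational $a$ at which the vectors $\partial^\alpha\nu(a)$, $\alpha\in\Lambda$, are independent. The rank at a point cannot exceed the rank over the fraction field. Hence the derivatives of order at most $j$ at $a$ have rank exactly $|\{\alpha\in\Lambda:|\alpha|\leq j\}|$. It follows that $h=\dim H_j(a)$ is the number of $\alpha\in\Lambda$ with $|\alpha|=j$.

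At least $h/k$ of these $\alpha$ have a largest entry in the same position, and that entry is at least $j/k$. Decreasing it by $0,1,\ldots,\lceil j/k\rceil$ yields distinct members of $\Lambda$. Thus $h(j+1)\leq k^2(n+1)$. We also have $h\leq(j+1)^{k-1}$, and so
\[
h^k\leq (h(j+1))^{k-1}\leq(k^2(n+1))^{k-1}. \qedhere
\]
\end{proof}

\begin{theorem}\label{T:analytic}
Let $f_0,\ldots,f_n$ be linearly independent analytic functions on $U=(0,1)^k$. There are a curve $\gamma\in\Q[t]^k$ of degree
\[
e\leq\min\left\{n,\ 2(k^2(n+1))^{1-1/k}\right\}
\]
and an open interval $I$, mapped injectively into $U$ by $\gamma$, such that $Pos(f_0-\cF)$ is maximum of VC dimension $n$ on $\gamma(I)$. In particular, for every $N>n$ it is maximum on $N$ points of $U\cap\frac1m\Z^k$, for some integer $m=O(N^e)$.
\end{theorem}
\begin{proof}
Take $a$ from Lemma \ref{L:layers} and let $h=\max_j\dim H_j(a)$. Only finitely many $H_j(a)$ are nonzero. We can therefore choose $w_1,\ldots,w_h\in\Q^k$ so that no nonzero member of any $H_j(a)$ vanishes at all of them. Let $L\in\Q[t]^k$ have degree less than $h$ and satisfy $L(i)=w_i$ for $1\leq i\leq h$. Define
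\[
\gamma(t)=a+\varepsilon\,(t-1)\cdots(t-h)\,L(t),
\]
where $\varepsilon>0$ is rational and small enough that $\gamma$ maps $(0,h+1)$ into $U$.

Let $g\in\cG$ be nonzero, with lowest Taylor term $P\in H_j(a)$, and choose $i$ with $P(w_i)\neq0$. The coefficient of $(t-i)^j$ in the expansion of $g\circ\gamma$ at $i$ is a nonzero multiple of $P(w_i)$. So $f_0\circ\gamma,\ldots,f_n\circ\gamma$ are linearly independent analytic functions on $(0,h+1)$. Their Wronskian, and that of $f_1\circ\gamma,\ldots,f_n\circ\gamma$, are then both nonzero at some rational $t_0$. This remains true if $\gamma$ is replaced by its Taylor polynomial of degree $n$ at $t_0$. Hence we may assume that $e\leq\min\{n,2h\}$.

If $\ell$ functions have nonzero Wronskian at $t_0$, then on a small enough interval about $t_0$ no nontrivial combination of them has $\ell$ zeros. Otherwise Rolle's theorem and the compactness of the unit sphere of coefficients would give a nontrivial combination vanishing to order $\ell$ at $t_0$. Choose an interval $I$ of this kind for both systems of functions, and shrink it so that $\gamma$ maps it injectively into $U$. Then Lemma \ref{L:floyd} applies to $\gamma(I)$.

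Finally, $I$ contains $N$ multiples of $1/M$ for some integer $M=O(N)$. Their images have a common denominator which is $O(M^e)$.
\end{proof}

For fixed $k$, the bound on the degree of the arc has the right order. Indeed, if $\cC_{k,d}$ is maximum of VC dimension $n$ on an arc of degree $e$, then $\cF$ embeds in $\R[t]_{\leq de}$. This forces $e\geq(n-1)/d$, which is of order $n^{1-1/k}$.

\subsection{Polynomial classes}

Fix $k,d\geq2$ and let $n+1=\dim\Pi_d$. Consider a pair $\gamma,\xi\in\Q(t)^k$, which we regard as a curve and a vector field along it. Put
\[
K=\{g\in\Pi_d:g\circ\gamma=0\},\qquad (Dg)(t)=\nabla g(\gamma(t))\cdot\xi(t).
\]
We call the pair \textit{full} if, for some nonzero $B\in\Q[t]$,
\begin{equation}\label{E:full}
\{g\circ\gamma:g\in\Pi_d\}+\{Dg:g\in K\}=B^{-1}\,\R[t]_{\leq n}.
\end{equation}
Its \textit{rank} is the dimension over $\R(t)$ of the span of the vectors $\nabla g(\gamma(t))$, $g\in K$.

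\begin{lemma}\label{L:digits}
Suppose there is a full pair of rank $b$. For every large prime $p$ there are $p-O(1)$ sets $E_t\subseteq\Z^k$ with the following properties.
\begin{enumerate}
\item $E_t=\{z_t+py: y\in\Z^k,\ y\bmod p\in L_t\}$, where $z_t\in\Z^k$ and $L_t$ is a subspace of $\mathbb{F}_p^k$ of codimension $b$.
\item If $x_0,\ldots,x_n$ are taken from sets $E_t$ with distinct indices, then no nonzero member of $\Pi_d$ vanishes at all of them.
\end{enumerate}
\end{lemma}
\begin{proof}
The space $K$ is defined over $\Q$. Let $r=\dim K$, and choose a basis $g_0,\ldots,g_n$ of $\Pi_d$ with integer coefficients whose first $r$ members span $K$. Put $u_i=Dg_i$ for $i<r$ and $u_i=g_i\circ\gamma$ for $i\geq r$. We may take $B\in\Z[t]$. By \eqref{E:full},
\[
u_i=B^{-1}\sum_{j=0}^n c_{ij}t^j
\]
for an invertible rational matrix $(c_{ij})$.

Congruences below are taken in the ring of rationals with denominator prime to $p$. For large $p$ the matrix $(c_{ij})$ is invertible over this ring. Write the entries of $\gamma$ and $\xi$ as quotients of integer polynomials. We use those $t\in\{1,\ldots,p\}$ at which neither $B$ nor any of these denominators is divisible by $p$. Only $O(1)$ values are excluded.

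For such a $t$, choose $z_t\in\Z^k$ with $z_t\equiv\gamma(t)+p\,\xi(t)\pmod{p^2}$. The vectors $\nabla g_i(\gamma(t))$, $i<r$, have rank at most $b$ modulo $p$, since their minors of size $b+1$ vanish identically. Let $L_t$ be a subspace of codimension $b$ orthogonal to all of them, and define $E_t$ by (1). Taylor's formula gives, for $x\in E_t$,
\[
g_i(x)\equiv p\,u_i(t)\pmod{p^2}\quad(i<r),\qquad g_i(x)\equiv u_i(t)\pmod p\quad(i\geq r).
\]
Now let $x_j\in E_{t_j}$, where $t_0,\ldots,t_n$ are distinct. Then
\[
p^{-r}\det\big(g_i(x_j)\big)\equiv\det\big(u_i(t_j)\big)
=\det(c_{ij})\,\frac{\prod_{i<j}(t_j-t_i)}{\prod_j B(t_j)}\not\equiv0\pmod p .
\]
This proves (2).
\end{proof}

Every $E_t$ meets the grid of side $p^2$. An affine change of coordinates lets us use a smaller grid.

\begin{lemma}\label{L:pack}
Suppose there is a full pair of rank $b$. For every large prime $p$, the grid $\{1,\ldots,p\lceil p^{b/k}\rceil\}^k$ contains $p/2-O(1)$ points in general position for $\Pi_d$. If $b=0$, it contains $p-O(1)$ such points.
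\end{lemma}
\begin{proof}
The case $b=0$ is immediate from Lemma \ref{L:digits}. In general, let $H=\lceil p^{b/k}\rceil\leq p$. Choose $A\in GL_k(\Z/p^2\Z)$ and $z\in(\Z/p^2\Z)^k$ uniformly and independently. Let $Z_t$ count the $x\in\{1,\ldots,pH\}^k$ with $Ax+z\in E_t$ modulo $p^2$. Since $E_t$ has density $p^{-k-b}$, the mean of $Z_t$ is $\mu=H^kp^{-b}\geq1$.

Two distinct points $x,x'$ can both be counted only if $x-x'=py$ with $y\in\Z^k$. There are at most $(pH)^kH^k$ such ordered pairs, and $y\not\equiv0\pmod p$ because $H\leq p$. Both points are counted exactly when $Ax+z\in E_t$ and $Ay\bmod p\in L_t$. This has probability
\[
p^{-k-b}\,\frac{p^{k-b}-1}{p^k-1}\leq p^{-k-2b}.
\]
Thus $\mathbb{E}Z_t^2\leq\mu+\mu^2$. By the Cauchy--Schwarz inequality, $Z_t>0$ with probability at least $\mu^2/(\mu+\mu^2)\geq1/2$.

Fix $A$ and $z$ for which at least half of the $Z_t$ are positive, and lift them to integers. For each of these $t$ select one grid point with $Ax+z\in E_t$. By Lemma \ref{L:digits}(2), the images of the selected points are distinct and in general position. The same is true of the points themselves, because $\Pi_d$ is invariant under invertible affine maps.
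\end{proof}

It remains to construct full pairs. In dimension at least 3 we take a curve of maximal rank, and we make up for each missing dimension with a simple pole of $\xi$. Vector fields with such poles also arise in smoothing a curve with lines attached \cite{HH}.

\begin{lemma}\label{L:space}
Let $k\geq3$ and $n=de+r$, where $e$ is an integer and $0\leq r\leq d-2$. Then there is a full pair of rank at most $\min\{r,k-1\}$.
\end{lemma}
\begin{proof}
Counting the monomials $x_i^j$ shows that $n\geq dk$, so $e\geq k$. For polynomials $A_0\neq0,A_1,\ldots,A_k$ of degree at most $e$, let $\gamma=(A_1,\ldots,A_k)/A_0$ and define
\[
\rho_j:\Pi_j\to\R[t]_{\leq je},\qquad \rho_j(g)=A_0^{\,j}\,(g\circ\gamma).
\]
The minors of $\rho_j$ are polynomials in the coefficients of the $A_i$. By Theorem \ref{T:maxrank} in genus 0, some maximal minor is not identically zero. So we can choose the $A_i$ in $\Q[t]$ such that $\rho_{d-1}$ and $\rho_d$ both have maximal rank. Then $\rho_d$ is surjective and its kernel $K$ has dimension $r$.

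We claim that $\rho_{d-1}$ is injective. Let $q=\dim\Pi_{d-1}$. Since $k\geq3$, we have $q\geq d(d+1)(d+2)/6\geq d^2$ and $n+1=q(d+k)/d\geq q(d+3)/d$. Also $de\geq(n+1)-(d-1)$. Therefore
\[
(d-1)e\geq\frac{(d-1)(d+3)}{d^2}\,q-\frac{(d-1)^2}{d}\geq q+(2d-3)-(d-1)\geq q,
\]
which proves the claim.

A nonzero $g\in K$ has a nonzero partial derivative. By the claim, $\nabla g(\gamma(t))$ is not identically zero. We can thus choose successively distinct rationals $a_1,\ldots,a_r$, none a root of $A_0$, and vectors $w_1,\ldots,w_r\in\Q^k$, so that the functionals
\[
g\mapsto\nabla g(\gamma(a_i))\cdot w_i
\]
form a basis of the dual of $K$. Put
\[
\xi=\sum_{i=1}^r\frac{w_i}{t-a_i},\qquad B=A_0^{\,d}\prod_{i=1}^r(t-a_i).
\]
For $g\in\Pi_d$, the functions $g\circ\gamma$ and $\nabla g(\gamma)\cdot w_i$ lie in $A_0^{-d}\R[t]_{\leq de}$. So the left side of \eqref{E:full} is contained in the right side. The functions $g\circ\gamma$ form a space of dimension $de+1$ and have no poles at the $a_i$. On the other hand, $Dg$ has a pole at some $a_i$ for each nonzero $g\in K$. Hence the left side has dimension $de+1+r=n+1$, and the pair is full.

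The rank is at most $\dim K=r$. It is also at most $k-1$, because $\nabla g(\gamma)\cdot\gamma'=0$ for $g\in K$ and $\gamma$ is not constant.
\end{proof}

Theorem \ref{T:maxrank} has no counterpart in the plane, where a rational curve of high degree must be singular. Each double point imposes a linear condition on the functions $g\circ\gamma$. We will repair this by letting $\xi$ take different values on the two branches. The curve we use is the one which generates the Padua points of interpolation theory \cite{BCMVX}.

\begin{lemma}\label{L:plane}
If $k=2$, there is a full pair of rank 1.
\end{lemma}
\begin{proof}
Let $e=\lfloor d/2\rfloor+1$ and $c=d-e$, so that $e\geq2$ and $e-2\leq c\leq e-1$. Let $T_j$ be the Chebyshev polynomial, defined by $T_j(\cos\phi)=\cos j\phi$. Put
\[
\gamma=(T_{e-1},T_e),\qquad Q(x,y)=T_e(x)-T_{e-1}(y),\qquad W_j=\{g\circ\gamma:g\in\Pi_j\}\subseteq\R[t]_{\leq je}.
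\]
Then $Q\circ\gamma=0$. Division by $Q$ in the variable $x$ does not raise total degrees, and it leaves a combination of monomials $x^iy^j$ with $i<e$. On $\gamma$ these monomials have distinct degrees $i(e-1)+je$. It follows that $K=Q\,\Pi_c$, and that $\Pi_j\to W_j$ is bijective for $j<e$. Writing $r=\dim K=\dim W_c$ and $\delta=\binom{e-1}{2}$, we get
\begin{equation}\label{E:count}
n+1-r=\dim W_d=\binom{d+2}{2}-\binom{d-e+2}{2}=de+1-\delta .
\end{equation}

For each of the $\delta$ pairs of positive integers $(i,j)$ with $i+j\leq e-1$, let
\[
s^{\pm}_{ij}=\cos\left(\frac{\pi i}{e-1}\pm\frac{\pi j}{e}\right).
\]
Direct substitution gives $\gamma(s^+_{ij})=\gamma(s^-_{ij})$. These $2\delta$ numbers are distinct. Indeed, the angles have absolute value less than $\pi$, and the map $(i,j)\mapsto ie+j(e-1)$ is injective on integer pairs with $|i|+|j|\leq e-1$, since its kernel is generated by $(e-1,-e)$.

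The evaluations at the points $s^+_{ij}$ are independent on $W_c$. There is nothing to prove if $e=2$. Otherwise the subspace $W_{e-3}$ has dimension $\delta$, and its members have degree at most $e(e-3)=2\delta-2$. A member which vanishes at every $s^+_{ij}$ also vanishes at every $s^-_{ij}$, and so it is zero. Thus the evaluations are already independent on $W_{e-3}$.

Complete these evaluations to a basis of the dual of $W_c$, using evaluations at distinct rationals $a_1,\ldots,a_{r-\delta}$ different from all the $s^\pm_{ij}$. Put
\[
B=\prod_{i=1}^{r-\delta}(t-a_i),\qquad v=t+\frac{\varepsilon}{B},\qquad \xi=\left(\frac{v}{T_e'(T_{e-1})},\,0\right),
\]
where $\varepsilon>0$ is rational and so small that $v(s^+_{ij})\neq v(s^-_{ij})$ for all $(i,j)$. For $h\in\Pi_c$ we have $\nabla(Qh)(\gamma)=h(\gamma)\nabla Q(\gamma)$. So the rank is 1, and $D(Qh)=v\cdot(h\circ\gamma)$.

The left side of \eqref{E:full} is therefore $W_d+vW_c$. By \eqref{E:count} we have $n=de+\deg B$. Since $ce+1\leq de$, both $W_d$ and $vW_c$ lie in $B^{-1}\R[t]_{\leq n}$. Their dimensions add up to $n+1$, so it only remains to show that they intersect trivially.

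Suppose that $w\in W_c$ and $vw\in W_d$. Then $vw$ is a polynomial, which forces $w(a_i)=0$ for all $i$. Moreover, each of $w$ and $vw$ takes equal values at $s^+_{ij}$ and $s^-_{ij}$, while $v$ does not. This forces $w(s^+_{ij})=0$ for all $(i,j)$. By the choice of the $a_i$, we conclude that $w=0$.
\end{proof}

The remainder $d-1$ was left out of Lemma \ref{L:space}, because in that case a curve of genus 1 does better. The use of the group law below is standard in the theory of elliptic MDS codes \cite{Mu}.

\begin{lemma}\label{L:elliptic}
Suppose that $k\geq3$ and $d$ divides $n+1$, or that $k=d=2$. Then for every $N$ a grid of side $O(N)$ contains $N$ points in general position for $\Pi_d$.
\end{lemma}
\begin{proof}
Let $e=(n+1)/d$. There is a smooth irreducible curve $E\subseteq\mathbb{P}^k$ of genus 1 and degree $e$ which lies on no hypersurface of degree $d$. For $k=d=2$ take a smooth cubic. For $k\geq3$, the monomials $1$, $x_i^j$ and $x_1^jx_2$ show that $e\geq k+1$. Then Theorem \ref{T:maxrank} applies, and in degree $d$ both of its spaces have dimension $de$.

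These properties of $E$ are open conditions. So we may take $E$ to be defined over a number field, and the properties persist modulo all but finitely many primes. The primes which split completely in this field have positive density. Hence for every large $M$ there is a prime $p\in[M,2M]$ for which we have such a curve over $\mathbb{F}_p$. Its $\mathbb{F}_p$-points form an abelian group $G$ generated by two elements, and $|G|\geq p/2$ by Hasse's bound.

If a nonzero form of degree $d$ over $\mathbb{F}_p$ vanishes at $n+1=de$ distinct points of $G$, these points make up its whole divisor on $E$. All such divisors are linearly equivalent, so the sum of the points is a fixed element $z\in G$. Choose a homomorphism $\chi:G\to\R/\Z$ whose image has at least $\sqrt{|G|}$ elements. Choose $\beta\in\R/\Z$ with $(n+1)\beta=\chi(z)+1/2$. Let $S$ be the set of $P\in G$ such that $\chi(P)$ is at distance less than $1/(2n+2)$ from $\beta$. Then no $n+1$ points of $S$ sum to $z$, and $|S|\geq|G|/(2n+2)$ for large $p$.

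Discard the at most $e$ points of $S$ at infinity, and lift the rest to $\{1,\ldots,p\}^k$. The determinant of the monomials at any $n+1$ of the lifted points is nonzero modulo $p$. Taking $M$ to be a large constant multiple of $N$ completes the proof.
\end{proof}

\begin{theorem}\label{T:main}
Let $k,d\geq2$ and $n=\binom{k+d}{d}-1$, and let $r$ be the remainder of $n$ on division by $d$. Put
\[
\theta=\begin{cases}
1 & \text{if } d=2, \text{ or if } k\geq3 \text{ and } r\in\{0,d-1\},\\
3/2 & \text{if } k=2 \text{ and } d\geq3,\\
1+\min\{r,k-1\}/k & \text{otherwise,}
\end{cases}
\]
so that always $\theta\leq2-1/k$. There is a constant $C=C(k,d)$ such that, for every $N>n$, the class $\cC_{k,d}$ is maximum of VC dimension $n$ on a set of $N$ integer points with coordinates at most $CN^\theta$ in absolute value.

Conversely, if $\cC_{k,d}$ is maximum of VC dimension $n$ on $N$ points of $\{-m,\ldots,m\}^k$, then $N\leq(n-1)(2m+1)$. In particular, the bound is optimal up to the value of $C$ whenever $\theta=1$.
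\end{theorem}
\begin{proof}
By the Example in Section 2, it suffices to find $N+1$ points in general position for $\Pi_d$ in a grid of side $O(N^\theta)$. If $k=d=2$, or if $k\geq3$ and $r=d-1$, this is Lemma \ref{L:elliptic}. In every other case Lemma \ref{L:space} or Lemma \ref{L:plane} gives a full pair whose rank $b$ satisfies $1+b/k\leq\theta$. Apply Lemma \ref{L:pack} with a prime $p$ between $3N$ and $6N$. This settles all large $N$, and smaller $N$ are covered by passing to subsets and increasing $C$.

For the converse, observe that $x_1(x_1-j)$ is a nonzero member of $\cF$ which vanishes on the hyperplane $x_1=j$. By Dudley's theorem, no $n$ points of this hyperplane are shattered. So each of the $2m+1$ hyperplanes with $|j|\leq m$ contains at most $n-1$ of the points.
\end{proof}

The same constructions can be read as an extension of the no-three-in-line theorem to all degrees.

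\begin{corollary}
With the notation of Theorem \ref{T:main}, let $s(m)$ be the largest size of a subset of $\{1,\ldots,m\}^k$ with no $\binom{k+d}{d}$ points on a hypersurface of degree at most $d$. Then, for some $c=c(k,d)>0$,
\[
c\,m^{1/\theta}\leq s(m)\leq nm .
\]
If $k\geq3$ and every prime factor of $d$ exceeds $k$, then $\theta=1$ and $s(m)\geq m-o(m)$.
\end{corollary}
\begin{proof}
The lower bound was established in the proof of the theorem. The upper bound follows by covering the grid with $m$ hyperplanes. For the last statement, note that
\[
k!\,(n+1)=(d+1)\cdots(d+k)\equiv k!\pmod d .
\]
As $k!$ is prime to $d$, we have $r=0$. Lemma \ref{L:space} then gives a full pair of rank 0, and we apply Lemma \ref{L:pack} with the largest prime $p\leq m$.
\end{proof}

For instance, the plane curves of degree 10 give a class of VC dimension 65. Choosing points one at a time calls for a grid of side $O(N^{65})$, and a polynomial arc must have degree at least 7. Theorem \ref{T:main} needs only side $O(N^{3/2})$. The quintic surfaces in $\R^3$ give a class of VC dimension 55, and the least possible side has order exactly $N$.

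Theorem \ref{T:analytic} is often far from the truth for a particular class. The trigonometric polynomials considered in \cite{Jo} involve the functions $y$, $1$, $\cos jx$ and $\sin jx$. These remain independent on the line $y=x$, so the proof of that theorem gives side $O(N)$.

Two questions are left open. We do not know whether $\theta$ can be replaced by 1 in the remaining cases of Theorem \ref{T:main}, the first of which is that of plane cubics. Nor do we know whether an exponent independent of $n$ is possible for every analytic Dudley class.

\end{document}
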